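# MULTI LEVEL METHODS IN HIGH DIMENSION: SHARP LOWER BOUNDS ON THE NUMBER OF LOCAL SEARCHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With a suitable critical distance, Multi Level Single Linkage starts only finitely many local searches, even if sampling never stops. We determine how this number grows with the dimension $n$. Among all objective functions without flat pieces, the sphere function on a ball minimizes the expected number of sample points that have no better neighbour. We deduce that, unless the zones where searches are forbidden are too large, the method starts at least $((1-o(1))\,n/(8\log\log n))^{n/2}$ searches on *every* such objective, with probability tending to 1. This bound is attained, and we find the exact growth rate for uniformly smooth objectives. Letting each search record subexponentially many points that block later searches does not lower the bound. For such variants the number of searches remains exponential when the critical distance is multiplied by any constant below $2/\sqrt3$, and this constant is sharp.

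## 1. INTRODUCTION

In [Rinnooy Kan & Timmer 1987b], Multi Level Single Linkage was proposed for the global optimization problem

$$\min\{f(x) : x\in S\},\qquad S\subset\mathbb R^n. \tag{1}$$

Points are drawn uniformly from $S$. When $k$ points are available, a local search is started from each point that has no better sample point within a critical distance $r_k$. This distance is chosen so that a ball of radius $r_k$ has a fraction $\sigma\log k/k$ of the volume of $S$. Under regularity assumptions, all local minima are eventually found, and for $\sigma>4$ the total number of searches is finite with probability 1.

That analysis keeps $n$ fixed. Its authors close by observing that the method deteriorates as $n$ grows, and they suspect that the remedy requires a different approach. They also attribute the superfluous searches in their experiments to bad scaling. The purpose of this paper is to turn these observations into sharp results.

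The finiteness proof rests on the fact that about half of a small ball around a nonstationary point is better than its centre [Rinnooy Kan & Timmer 1987a]. On a level set of radius $R$, however, this only becomes true when the ball has radius below about $R/\sqrt n$. By then the level set contains roughly $n^{n/2}$ sample points. We shall see that no choice of $f$ avoids this, because balls are the most favourable level sets.

Later work on the method and its relatives, such as [Locatelli 1998], [Locatelli & Schoen 1999], [Larson & Wild 2016] and [Jaiswal & Larson 2021], studies whether the number of searches is finite in a fixed dimension. We know of no result there on its growth with $n$.

The closest quantitative work concerns nearest neighbour search in graphs on uniform points of a sphere, where the objective is the distance to a query point [Laarhoven 2018]. In [Prokhorenkova & Shekhovtsov 2020], greedy search is shown to succeed if the connection radius exceeds the nearest neighbour distance by a factor greater than $\sqrt2$. The function $g$ of our Section 4 appears there in a sufficient condition for beam search. In [Lu 2026] it is shown that, below a critical degree, every graph on such points has many traps. For the sphere function itself we therefore claim no novelty for $g$ or for the underlying volume estimate (cf. also [Becker et al. 2016]). The constant $2/\sqrt3$ is familiar from lattice sieving [Nguyen & Vidick 2008]. The new results are the extremal theorem, the lower bounds for arbitrary objectives, and the exact rate for smooth ones.

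In Section 2, we prove the extremal theorem. It holds in every dimension, for every sample size and for every symmetric shape of the neighbourhood.

In Section 3, we turn to the total number of searches. Put

$$b_n=\sqrt{\frac{n}{8\log\log n}} .$$

Suppose that $f$ has no flat pieces and that searches are allowed on half of some level set that is not extremely small. We show that the method then starts at least $((1-o(1))b_n)^n$ searches. For uniformly smooth problems and $\sigma>4$, the number started outside the forbidden zones is $((H+o(1))b_n)^n$, where $H$ is an explicit integral of the Laplacian and gradient of $f$. For a convex quadratic of bounded condition number, centred in a ball, $H$ is asymptotically the ratio of the arithmetic and geometric means of the eigenvalues.

In Section 4, we examine what can be gained by enlarging the critical distance, and we end with some concluding remarks.

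## 2. THE EASIEST OBJECTIVE FUNCTION

Let $n\ge2$, and let $B(x,r)$ be the Euclidean ball. We normalize Lebesgue measure $m$ so that $m(B(x,r))=r^n$.

A *problem* consists of a measurable set $S$ with $m(S)=1$ and a measurable function $f$ on $S$ without flat pieces, i.e. $m(\{f=y\})=0$ for all $y$. The first requirement is a matter of scaling. The second holds if $f$ is continuously differentiable with finitely many stationary points. The *sphere problem* is $S=B(0,1)$, $f(x)=\|x\|^2$.

We call $y$ *better* than $x$ if $f(y)<f(x)$, and write

$$F(x)=m(\{y\in S: f(y)\le f(x)\}),\qquad L_v=\{x\in S:F(x)\le v\}.$$

Since $F$ is uniformly distributed on $[0,1]$, the level set $L_v$ has measure $v$. If it contains $x$, then it contains all points better than $x$.

We draw one point per iteration. In our normalization the critical distance is

$$r_k=\alpha\left(\frac{\sigma\log k}{k}\right)^{1/n} \tag{2}$$

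with $\alpha=1$. Values $\alpha>1$ will be considered in Section 4. The method has two further parameters $\tau,\nu\ge0$.

**Multi Level Single Linkage** (iteration $k$)

- **Step 1.** Draw $x_k$ uniformly from $S$, independently of the earlier points.
- **Step 2.** Call $x_i$ ($i\le k$) *free* if none of $x_1,\dots,x_k$ is both better than $x_i$ and within distance $r_k$ of it.
- **Step 3.** Start a local search from each free point not used before, unless it is within distance $\tau$ of the boundary of $S$ or within distance $\nu$ of a stationary point already found.

Let $M$ be the set of points of $S$ farther than $\tau$ from the boundary and farther than $\nu$ from all stationary points. Searches are never forbidden in $M$. In our general results, $M$ may be any fixed measurable subset of $S$.

Let $W_k$ be the number of sample points in $M$ that are free in iteration $k$. Let $T$ be the number of sample points in $M$ that are ever free. Then $T\ge W_k$, and $T$ is the number of searches started in $M$ if sampling continues forever. In the convex examples below, at most one search is started outside $M$.

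We first need the measure of a lens. For a unit vector $e$, put

$$\ell(R,r)=m\big(B(0,R)\cap B(Re,r)\big).$$

This is nondecreasing in $r$. It is also nondecreasing in $R$, since balls that touch internally at a common point are nested. Define

$$a(R,r)=\begin{cases} r\sqrt{1-r^2/(4R^2)} & \text{if } r\le\sqrt2R,\\ R&\text{otherwise.}\end{cases}$$

**LEMMA 1.** $\ a(R,r)^n/(2n)\le \ell(R,r)\le a(R,r)^n$.

PROOF. Let $r\le\sqrt2R$, $x=Re$, $a=a(R,r)$ and $\theta=1-r^2/(2R^2)\in[0,1]$. Every $y$ in the lens satisfies

$$\|y-\theta x\|^2=(1-\theta)\|y\|^2+\theta\|y-x\|^2-\theta(1-\theta)R^2\le(1-\theta)^2R^2+\theta r^2=a^2 .$$

This gives the upper bound.

The lens contains the $(n-1)$-dimensional disc of radius $a$ spanned by the intersection of the two spheres. It also contains $Re$ and $(R-r)e$, which lie on opposite sides of this disc. If $\omega_n$ is the ordinary volume of the unit ball, convexity gives $\ell\ge \omega_{n-1}a^{n-1}r/(n\omega_n)$. Now use $r\ge a$ and $\omega_n\le2\omega_{n-1}$.

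For $r>\sqrt2R$, use $\ell(R,\sqrt2R)\le\ell(R,r)\le R^n$. □

One might hope that some objective functions are much kinder to the method than the sphere function, or that another neighbourhood of the same volume would do better. The next theorem excludes both possibilities.

**THEOREM 1.** Consider any problem and any measurable set $K=-K$ with $m(K)=r^n$. Let $k\ge2$ and $0<v\le1$. Let $W$ be the number of points $x_i\in L_v$, $i\le k$, such that $x_i+K$ contains no better point among $x_1,\dots,x_k$. Then

$$EW\ \ge\ k\int_0^v\big(1-\ell(s^{1/n},r)\big)^{k-1}ds, \tag{3}$$

with equality for the sphere problem and $K=B(0,r)$.

PROOF. Put

$$p(x)=m(\{y\in S\cap(x+K):f(y)<f(x)\}),\qquad q(s)=\ell(s^{1/n},r),\qquad \varphi(u)=(1-u)^{k-1}.$$

Then $EW=k\int_{L_v}\varphi(p)\,dm$. For the sphere problem with $K=B(0,r)$ we have $p=q(F)$, which gives the case of equality.

Of almost any two points of $L_t$, exactly one is better than the other. Since $K$ is symmetric,

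$$\int_{L_t}p\,dm=\frac12\int_{L_t}\int_{L_t}1_K(y-x)\,dm(y)\,dm(x).$$

Riesz's rearrangement inequality [Lieb & Loss 2001, Theorem 3.7] states that $\iint 1_A(x)1_K(y-x)1_{A'}(y)\,dx\,dy$ does not decrease if the sets $A,K,A'$ of finite measure are replaced by balls of the same measures centred at the origin. Here this replacement produces the corresponding integral for the sphere problem. Hence

$$\int_{L_t}p\,dm\ \le\ \int_0^tq(s)\,ds=\int_{L_t}q(F)\,dm\qquad(0\le t\le1). \tag{4}$$

The function $w(s)=-\varphi'(q(s))$ is nonnegative and nonincreasing. By convexity of $\varphi$,

$$\varphi(p)\ge\varphi(q(F))-w(F)\,(p-q(F)).$$

For each $u\ge0$, the set $\{x\in L_v:w(F(x))>u\}$ equals some $L_{t(u)}$ up to a null set. Therefore, by (4),

$$\int_{L_v}w(F)(p-q(F))\,dm=\int_0^\infty\int_{L_{t(u)}}(p-q(F))\,dm\,du\le0 .$$

It follows that $\int_{L_v}\varphi(p)\,dm\ge\int_{L_v}\varphi(q(F))\,dm$, which is (3). □

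Let us see what this means for a finite sample. Take $M=S$, which corresponds to the choice $\tau=\nu=0$ in the original experiments. By (3) and Lemma 1, if $r_k\le\sqrt2$ then

$$\frac{EW_k}{k}\ \ge\ \big(1-a(1,r_k)^n\big)^{k-1}\ \ge\ 1-\sigma\log k\cdot e^{-nr_k^2/8}. \tag{5}$$

For $\sigma=4$, $n=50$ and $k=10^6$, the middle expression exceeds $0.58$. For $\sigma=4$, $n=100$ and $k=10^9$, it exceeds $0.99$. These figures apply to every problem.

For fixed $\sigma\ge2$ and $2\le k\le(n/(9\log n))^{n/2}$, we have $r_k^2\ge 9\log n/n$, so the right side of (5) tends to 1 as $n\to\infty$. Throughout this range the method searches from almost every sample point, just as Multistart does.

Theorem 1 also applies to critical distances other than (2). Let $\lambda=kr^n$, and suppose that $1\le\lambda\le2^{n/2-1}$. Define $\beta\le\sqrt2$ by $\lambda(1-\beta^2/4)^{n/2}=\frac12$, so that $\beta^2\le8\log(2\lambda)/n$. By Lemma 1, the integrand in (3) is at least $\frac12$ for $s\le (r/\beta)^n$. With $v=1$ we obtain

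$$EW\ \ge\ \frac12\min\left\{k,\ \lambda\left(\frac{n}{8\log2\lambda}\right)^{n/2}\right\}. \tag{6}$$

## 3. THE TOTAL NUMBER OF LOCAL SEARCHES

From now on we consider one problem for each $n$ and let $n\to\infty$. The parameters $\sigma$ and $\alpha$ and all constants are independent of $n$. *With high probability* means with probability tending to 1.

For a lower bound we must exclude the possibility that searches are forbidden nearly everywhere. It suffices to assume the following.

**(A)** There is a constant $C$ such that $m(L_v\cap M)\ge v/2$ for some $v\in[n^{-Cn},1]$.

This holds whenever $m(M)\ge\frac12$. It also allows $L_v$ to be a tiny neighbourhood of an interior minimum, so the effect that we describe is not caused by the boundary of $S$.

Our bounds will also cover methods that learn from earlier searches. Let each search *record* at most $t_n$ points, including its starting point, where $t_n=e^{o(n)}$ is given. The recorded points may be chosen in any way.

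We call a method a *path variant* if, after every iteration $k$, each free point in $M$ is within distance $r_k$ of a recorded point. Its total number of searches is denoted by $T'$. Algorithm A of [Rinnooy Kan & Timmer 1987b], which links sample points to the minima found, is of this kind. So is a rule in which the iterates of earlier searches may block a start, as in [Larson & Wild 2016], provided that each search has at most $t_n$ iterates.

Let $p_k(x)$ be the measure of the set of points of $S$ that are better than $x$ and within distance $r_k$ of it. Then

$$EW_k=k\int_M(1-p_k)^{k-1}dm .$$

Let $k(\rho)$ be the least $k\ge4$ with $r_k\le\rho$. Suppose that $n^{-O(1)}\le\rho/\alpha\le1-\delta$ for a fixed $\delta>0$. Then $k(\rho)/\log k(\rho)=(1+o(1))\sigma(\alpha/\rho)^n$, so that, uniformly in $\rho$,

$$r_{k(\rho)}=(1-o(1))\rho,\qquad (\alpha/\rho)^n\le k(\rho)\le n^{O(1)}(\alpha/\rho)^n,\qquad\log k(\rho)=O(n\log n). \tag{7}$$

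Two lemmas will allow us to pass from $EW_k$ to $T$ and $T'$.

**LEMMA 2.** Let distance be measured in any norm whose unit ball has measure 1. If $k=k_n$ is such that $r_k^n\to0$ and $EW_k/5^n\to\infty$, then $W_k\ge\frac12EW_k$ with high probability.

PROOF. With probability 1 the function values are distinct, so free points are more than $r_k$ apart. Comparing volumes shows that at most $5^n$ of them lie within distance $2r_k$ of a given point.

If $x$ and $y$ are more than $2r_k$ apart, their neighbourhoods are disjoint. Sample points at $x$ and $y$ are then both free with probability

$$(1-p_k(x)-p_k(y))^{k-2}\le(1-r_k^n)^{-2}(1-p_k(x))^{k-1}(1-p_k(y))^{k-1}.$$

Hence $EW_k^2\le5^nEW_k+(1-r_k^n)^{-2}(EW_k)^2$. The result follows from Chebyshev's inequality. □

**LEMMA 3.** Let $D_k=8kr_k^n+(n+2)(1+\log k)$. With probability at least $1-1/k$, every path variant satisfies $T'\ge W_k/(t_nD_k)$.

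PROOF. It suffices to show that, with this probability, no ball of radius $r_k$ contains more than $D_k$ of the points $x_1,\dots,x_k$.

The sample points in such a ball have a smallest enclosing ball of radius at most $r_k$. This is also the smallest enclosing ball of at most $n+1$ of them, and there are at most $k^{n+1}$ choices for their indices.

Condition on the points with the chosen indices, and let $j=\lceil8kr_k^n+(n+2)\log k\rceil$. If their enclosing ball has radius at most $r_k$, then it contains $j$ or more other sample points with probability at most

$$(ekr_k^n/j)^j\le e^{-j}\le k^{-n-2}.$$

Since $(j-1)+(n+1)\le D_k$, a union bound completes the proof. □

**THEOREM 2.** Let $\alpha=1$, $\sigma>0$ and $0<\varepsilon<1$, and assume (A). Then, with high probability,

$$T\ge((1-\varepsilon)b_n)^n,$$

and every path variant satisfies $T'\ge((1-\varepsilon)b_n)^n$. The bound on $T$ also holds if distance is measured in any norm whose unit ball has measure 1. This norm may depend on $f$.

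PROOF. Take $v$ from (A), and put $R=v^{1/n}$ and $k=k((1+\varepsilon)R/b_n)$. By Lemma 1 and (7),

$$k\,\ell(R,r_k)\le\sigma\log k\cdot e^{-nr_k^2/(8R^2)}=O(n\log n)\,(\log n)^{-(1+\varepsilon)^2+o(1)}=o(n).$$

By (4), $\int_{L_v}p_k\,dm\le v\,\ell(R,r_k)$. The average of $p_k$ over $L_v\cap M$ is therefore at most $2\ell(R,r_k)$, which tends to 0. Jensen's inequality and (7) give

$$EW_k\ \ge\ \frac{kv}{2}\big(1-2\ell(R,r_k)\big)^{k-1}\ \ge\ \left(\frac{b_n}{1+\varepsilon}\right)^ne^{-o(n)}.$$

Since $b_n\to\infty$, Lemma 2 applies. As $1/(1+\varepsilon)>1-\varepsilon$, the bound on $T$ follows. The bound on $T'$ follows from Lemma 3, because $D_k=n^{O(1)}$. □

We now show that Theorem 2 cannot be improved, by finding the exact rate for smooth problems. An upper bound must account for all iterations, and it is convenient to group them in blocks.

**LEMMA 4.** For every measurable $k_0:M\to\{4,5,\dots\}$,

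$$ET\le\int_M\Big(k_0(x)+\sum_{k=2^j>k_0(x)}k\,e^{-kp_k(x)/2}\Big)\,dm(x). \tag{8}$$

PROOF. The expected number of indices $i$ with $x_i\in M$ and $i\le k_0(x_i)$ is $\int_Mk_0\,dm$.

Suppose that $i>k_0(x_i)$ and that $x_i$ is free in iteration $k'\ge i$. Let $k$ be the power of 2 with $k/2<k'\le k$. Then $k>k_0(x_i)$, $i\le k$ and $r_k\le r_{k'}$. Hence none of the first $k/2+1$ sample points other than $x_i$ is better than $x_i$ and within distance $r_k$ of it.

Given $x_i=x$, this has probability at most $(1-p_k(x))^{k/2}$. Summing over $i\le k$ and over $k$ gives (8). □

We use the following smoothness condition.

**(B)** There is a constant $C$ such that:

- $f$ is the restriction of a $C^2$ function on $\mathbb R^n$ whose Hessian is bounded by $C$ and is $C$-Lipschitz, both in operator norm;
- $\|\nabla f\|\ge1/C$ on $M$;
- for $x\in M$ and $r\le n^{-1/3}$, at most a fraction $C/n$ of $B(x,r)$ lies outside $S$.

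For large $n$, the last requirement holds if $\tau>0$ is fixed. It also holds if $S$ is a cube and $\tau$ is a fixed fraction of its side. Indeed, the side is of order $n^{-1/2}$, and a coordinate of a uniform point of $B(0,r)$ exceeds $\tau$ with probability at most $e^{-n\tau^2/(2r^2)}$. No convexity of $f$ is assumed.

Define

$$h(x)=\frac{\max\{\Delta f(x),0\}}{n\,\|\nabla f(x)\|},\qquad H=\Big(\int_Mh^n\,dm\Big)^{1/n}.$$

Under (B), both $h$ and $H$ are at most $C^2$. Up to $O(1/n)$, $h(x)$ is the positive part of the mean curvature of the level surface through $x$.

**THEOREM 3.** Let $\alpha=1$ and $\sigma>4$, and assume (B). Then

$$(ET)^{1/n}=(H+o(1))\,b_n,$$

and $T^{1/n}/b_n-H$ tends to 0 in probability.

PROOF. Fix $0<\varepsilon<1$. We first estimate $\pi_k(x)=p_k(x)/r_k^n$ for $x\in M$ and $r=r_k\le n^{-1/3}$.

Let $\xi$ be uniform in $B(0,1)$, let $A$ be the Hessian at $x$, and put

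$$e=\frac{\nabla f(x)}{\|\nabla f(x)\|},\qquad \tilde h=\frac{\operatorname{tr}A}{n\|\nabla f(x)\|}.$$

By Taylor's theorem,

$$f(x+r\xi)-f(x)=r\|\nabla f(x)\|\Big(e\cdot\xi+\frac r2Z\Big),\qquad Z=\frac{\xi^TA\xi}{\|\nabla f(x)\|}+O(r).$$

The moments of $\xi$ give

$$E\,\xi^TA\xi=\frac{\operatorname{tr}A}{n+2},\qquad E(\xi^TA\xi)^2=\frac{(\operatorname{tr}A)^2+2\operatorname{tr}A^2}{(n+2)(n+4)} .$$

So $\xi^TA\xi$ has variance at most $2C^2/n$, and $|Z-\tilde h|\le\varepsilon$ except with probability $O(1/n)$.

The variable $\sqrt n\,e\cdot\xi$ has density proportional to $(1-t^2/n)^{(n-1)/2}$. Its distribution function differs from the standard normal one, $\Phi$, by $O(1/n)$ uniformly (cf. [Diaconis & Freedman 1987]). Using also the last part of (B), we find, uniformly in $x$ and $k$,

$$\Phi\big(-\tfrac12\sqrt n\,r_k(\tilde h+\varepsilon)\big)-O(1/n)\ \le\ \pi_k(x)\ \le\ \Phi\big(-\tfrac12\sqrt n\,r_k(\tilde h-\varepsilon)\big)+O(1/n). \tag{9}$$

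We shall combine this with the identity $\frac12\sqrt n/b_n=\sqrt{2\log\log n}$ and the estimate

$$\Phi\big(-c\sqrt{2\log\log n}\big)=(\log n)^{-c^2+o(1)}\qquad(c>0\text{ fixed}). \tag{10}$$

*Upper bound.* Apply Lemma 4 with

$$k_0(x)=k(\rho(x)),\qquad\rho(x)=\frac{1-\varepsilon}{(h(x)+\varepsilon)b_n}.$$

For large $n$ we have $\rho(x)\le n^{-1/3}$. By (7) and Minkowski's inequality,

$$\int_Mk_0\,dm\le n^{O(1)}\left(\frac{(H+\varepsilon)b_n}{1-\varepsilon}\right)^n .$$

The terms of the sum in (8) equal $k^{1-\sigma\pi_k(x)/2}$. For $k>k_0(x)$, put

$$u_k=\tfrac12\sqrt n\,r_k(h(x)+\varepsilon)\le(1-\varepsilon)\sqrt{2\log\log n}.$$

By (9), $\pi_k(x)\ge\Phi(-u_k)-O(1/n)$. Since $\sigma>4$, there are constants $u_0,\eta>0$ with $\sigma\Phi(-u_0)/2>1+\eta$. For large $n$, the terms with $u_k\le u_0$ are at most $k^{-\eta}$, and their sum over powers of 2 is $O(1)$.

If $u_k>u_0$, then $r_k$ is at least a constant times $n^{-1/2}$. Hence $k\le(C'\sqrt n)^n$ for a constant $C'$, and there are $O(n\log n)$ such powers of 2. For each of them, (10) gives $\pi_k(x)\ge(\log n)^{-1+\varepsilon}$ for large $n$. Also $\log k\ge\log k_0(x)\ge\frac13n\log n$. Each of these terms is therefore at most

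$$\Big(C'\sqrt n\;e^{-\sigma(\log n)^{\varepsilon}/6}\Big)^n=(o(b_n))^n .$$

Altogether,

$$(ET)^{1/n}\le\Big(\frac{H+\varepsilon}{1-\varepsilon}+o(1)\Big)b_n .$$

By Markov's inequality, $T\le(1+\varepsilon)^nET$ with high probability.

*Lower bound.* We may assume that $H>4\varepsilon$. Split $M$ into the sets

$$M_j=\{x\in M:j\varepsilon\le h(x)<(j+1)\varepsilon\}.$$

Only boundedly many of these are nonempty. For large $n$, some $j$ therefore satisfies $(j+1)\varepsilon\,m(M_j)^{1/n}\ge H-\varepsilon$. Put $c=(j-1)\varepsilon$. Since $m(M_j)\le1$,

$$c\,m(M_j)^{1/n}\ge H-3\varepsilon>\varepsilon .$$

In particular, $\varepsilon<c\le C^2$, and $\tilde h-\varepsilon\ge c$ on $M_j$.

Let $k=k((1+\varepsilon)/(cb_n))$. By (7), (9) and (10), $\pi_k=o(1/\log n)$ uniformly on $M_j$. Thus $kp_k=\sigma\pi_k\log k=o(n)$ there, and

$$EW_k\ge k\,m(M_j)\,e^{-o(n)}\ge\left(\frac{(H-3\varepsilon)b_n}{1+\varepsilon}\right)^ne^{-o(n)} .$$

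By Lemma 2, $T\ge W_k\ge\frac12EW_k$ with high probability. Since $\varepsilon$ is arbitrary and $H$ is bounded, the theorem follows. □

As an example, let $S=B(0,1)$ and $f(x)=x^TAx$, where $A$ is symmetric with eigenvalues in a fixed interval $[1,\kappa]$. Fix $\tau,\nu>0$ with $\kappa\nu<1-\tau$. Then (B) holds, and $h(x)=\operatorname{tr}A/(n\|Ax\|)$. The substitution $y=Ax$ gives

$$H^n=\frac{(\operatorname{tr}A/n)^n}{\det A}\int_{AM}\|y\|^{-n}dm(y).$$

The set $AM$ contains the shell $\kappa\nu<\|y\|<1-\tau$ and is contained in the shell $\nu<\|y\|<\kappa$. The integral of $\|y\|^{-n}$ over a shell with radii $s<t$ is $n\log(t/s)$. For $\sigma>4$ we conclude that, in probability,

$$T^{1/n}=(1+o(1))\;\frac{\operatorname{tr}A/n}{(\det A)^{1/n}}\;\sqrt{\frac{n}{8\log\log n}} . \tag{11}$$

The factor involving $A$ is the price of bad scaling. For $A=I$ it equals 1, and (A) holds with $v=(1-\tau)^n$, so Theorem 2 is sharp. Theorem 2 also shows that no change of norm removes the last factor in (11).

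## 4. LARGER CRITICAL DISTANCES

The rates found so far do not depend on $\sigma$. To affect them, we now multiply the critical distance by a constant $\alpha>1$, as in (2). Define

$$g(\alpha)=\frac{\alpha^2}{2\sqrt{\alpha^2-1}}\quad(1<\alpha\le\sqrt2),\qquad g(\alpha)=1\quad(\alpha>\sqrt2).$$

Note that $g(\alpha)>1$ exactly when $\alpha<\sqrt2$, and that $g(\alpha)/\alpha>1$ exactly when $\alpha<2/\sqrt3$.

**THEOREM 4.** Let $\sigma>0$.

(i) Let $1<\alpha<\sqrt2$ and $\delta>0$, and assume (A). Then, with high probability, $T^{1/n}\ge g(\alpha)-\delta$, and every path variant satisfies $(T')^{1/n}\ge g(\alpha)/\alpha-\delta$.

(ii) For the sphere problem with fixed $\tau,\nu>0$ and any $\alpha>1$, we have $ET\le(g(\alpha)+o(1))^n$.

PROOF. For $\alpha\le\sqrt2$, put $\beta=2\sqrt{1-\alpha^{-2}}$. Then $\alpha^2(1-\beta^2/4)=1$ and $g(\alpha)=\alpha/\beta$.

(i) Take $v$ from (A), and let $R=v^{1/n}$. Choose $\varepsilon>0$ with $(1+\varepsilon)\beta<\alpha$, and let $k=k((1+\varepsilon)\beta R)$. By (7),

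$$kv\ge\big(g(\alpha)/(1+\varepsilon)\big)^n\to\infty .$$

Hence, with high probability, $L_v\cap M$ contains at least $kv/3$ sample points.

By (4), the expected number of sample points in $L_v$ that are not free is at most

$$k^2\int_{L_v}p_k\,dm\le kv\cdot k\,\ell(R,r_k)\le kv\cdot\sigma\log k\cdot\Big(\alpha^2\Big(1-\frac{r_k^2}{4R^2}\Big)\Big)^{n/2}.$$

Since $r_k/R\to(1+\varepsilon)\beta$, this is $o(kv)$. By Markov's inequality, $W_k\ge kv/4$ with high probability. Taking $\varepsilon$ small gives the bound on $T$. The bound on $T'$ follows from Lemma 3, since $D_k\le n^{O(1)}\alpha^n$.

(ii) As $T$ is nonincreasing in $\alpha$, we may assume that $\alpha\le\sqrt2$. Fix $0<\varepsilon<1$ and apply Lemma 4 with $k_0(x)=k((1-\varepsilon)\beta\|x\|)$. For $k>k_0(x)$ and large $n$, Lemma 1 gives

$$kp_k(x)=k\,\ell(\|x\|,r_k)\ge\frac{\sigma\log k}{2n}\Big(\alpha^2\Big(1-\frac{(1-\varepsilon)^2\beta^2}{4}\Big)\Big)^{n/2}\ge4\log k .$$

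So the sum in (8) is at most 1. By (7),

$$ET\le1+n^{O(1)}\Big(\frac{g(\alpha)}{1-\varepsilon}\Big)^n\int_M\|x\|^{-n}dm .$$

The integral is $O(n)$, and $\varepsilon$ is arbitrary. □

Thus $\sqrt2$ is the exact factor needed before Multi Level Single Linkage can start subexponentially many searches on any problem satisfying (A). For path variants, a factor of at least $2/\sqrt3$ is needed.

The latter constant is also exact. Consider the *seeded method*, which is Multi Level Single Linkage with $\tau=0$ and with $\nu$ replaced by $r_k$ in iteration $k$. On a strongly convex problem it is a path variant for $M=S$, in which each search records its starting point and the minimum.

**THEOREM 5.** Let $f$ be a $C^2$ function on $\mathbb R^n$ whose Hessian has its eigenvalues in a fixed interval $[1,\kappa]$ everywhere. Let $S$ be a set $\{f\le y\}$ of measure 1, and suppose that a local search returns the minimum $x^*$. If $\sigma>0$ and $\alpha\,a(1/\kappa,1)>1$, then with high probability the seeded method starts exactly one local search. For the sphere problem this conclusion holds for every $\alpha>2/\sqrt3$.

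PROOF. The first sample point is free in iteration 1, and the search from it finds $x^*$. In iteration $k\ge2$, a search can only start at a point $x$ with $\|x-x^*\|>r_k$. For such a point, $\|\nabla f(x)\|>r_k$ by strong convexity.

For all $z$,

$$f(z)\le f(x)+\nabla f(x)\cdot(z-x)+\frac\kappa2\|z-x\|^2 .$$

Hence the open ball with centre $x-\nabla f(x)/\kappa$ and radius $\|\nabla f(x)\|/\kappa$ consists of points better than $x$. It lies in $S$ and has $x$ on its boundary. By Lemma 1,

$$kp_k(x)\ge k\,\ell(r_k/\kappa,r_k)\ge\Lambda_n\log k,\qquad\Lambda_n=\frac{\sigma}{2n}\big(\alpha\,a(1/\kappa,1)\big)^n\to\infty .$$

The expected number of further searches is therefore at most $\sum_{k\ge2}k^{1-\Lambda_n/2}$, which tends to 0.

For the sphere problem, apply this to $f/2$ with $\kappa=1$, and note that $a(1,1)=\sqrt3/2$. □

Above $2/\sqrt3$, then, the sphere problem is solved with a single search. Below it, every path variant needs exponentially many searches on every problem satisfying (A). We have not shown that the rate $g(\alpha)/\alpha$ is exact for $1<\alpha<2/\sqrt3$.

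The enlargement has a cost. The proof in [Rinnooy Kan & Timmer 1987b] that a given minimum is found requires $r_k$ to fall below a threshold determined by its basin. By (7), reaching a given critical distance takes about $\alpha^n$ times as many sample points as before. The saving in local searches is thus paid for by an exponential factor in function evaluations.

The proofs also show where a different approach has room to work. Theorem 1 uses the fact that all neighbourhoods are translates of one set. Suppose instead that $\alpha=1$ and that $x$ is compared with the sample points in the ball of radius $r_k$ centred at

$$x-r_k\nabla f(x)/\|\nabla f(x)\| .$$

This ball lies in $B(x,2r_k)$. The guarantee that every minimum is eventually found, which only needs a critical distance tending to 0, is therefore retained. The balls are nested as $r_k$ decreases, so Lemma 4 still applies.

For the sphere problem we now have $p_k(x)=r_k^n$ as soon as $r_k\le\|x\|$. With fixed $\tau,\nu>0$, $\sigma>2$ and $k_0(x)=k(\|x\|)$, inequality (8) gives $ET=n^{O(1)}$. On this problem, one gradient per sample point reduces the number of searches from $n^{(1/2-o(1))n}$ to a polynomial.

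Our bounds concern independent uniform samples, and $T$ counts the searches made when no stopping rule intervenes. For a prescribed sample size, (3), (5) and (6) are the relevant statements. We leave open whether comparable bounds hold for deterministic point sets or for sampling distributions that adapt to $f$.
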